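# Adaptive estimation of the extreme Marginal Expected Shortfall when the type of tail dependence is unknown

Claude

*Autonomous unpublished manuscript*

**Summary.** The Marginal Expected Shortfall (MES) is the mean loss of a firm given that the market loss exceeds an extreme quantile or expectile. Its usual estimators require a model of tail dependence and thresholds chosen by the user. We construct an estimator that needs neither choice. For independent observations, we assume that the conditional loss distribution, rescaled by two unknown powers of the exceedance probability, has an integrable envelope and converges at a polynomial rate, with constants controlled by a number $K$. This covers second-order versions of tail dependence, of hidden regular variation and of the conditional extreme value model with scale normalization. The variance may be infinite. We determine the minimax rate at exceedance probabilities between $n^{-K}$ and $K/n$, and show that knowing the pair to be tail dependent would not improve it. With no exponent known, our estimator attains this rate with $n$ replaced by $n/\log\log n$, both for the MES and for the whole conditional distribution. The iterated logarithm cannot be removed in general. If convergence is assumed only for the conditional mean, adaptation costs a power of $n$.

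*Keywords:* Adaptation; Asymptotic independence; Expectiles; Extrapolation; Marginal expected shortfall; Minimax rate.

## 1 Introduction

The Marginal Expected Shortfall of a loss $X$ with respect to a market loss $Y$ is the mean of $X$ given that $Y$ exceeds a high threshold. It measures the contribution of a firm to a systemic crisis (Acharya et al., 2017). Taking as threshold the quantile $q_\tau$ of $Y$, or its expectile $\xi_\tau$ (Newey and Powell, 1987), gives
$$\mathrm{QMES}(\tau)=E(X\mid Y>q_\tau),\qquad \mathrm{XMES}(\tau)=E(X\mid Y>\xi_\tau).$$
The crises of interest have a probability $p$ of order $1/n$ or less, where $n$ is the sample size, so both quantities must be extrapolated.

Cai et al. (2015) average $X$ over the $k$ largest market losses and multiply by $(k/np)^{\hat\gamma_X}$, where $\hat\gamma_X$ estimates the tail index of $X$. Daouia, Girard and Stupfler (2018) develop direct and indirect estimators of XMES on the same principle. The limit theorems of both papers require that $(X,Y)$ be tail dependent and that $\gamma_X<1/2$. Davison et al. (2023) treat time series, and Padoan et al. (2023) treat the components of a regularly varying market.

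Without tail dependence, the MES may grow like $p^{-\lambda}$ with $\lambda<\gamma_X$. The extrapolation above is then wrong by the diverging factor $(k/np)^{\gamma_X-\lambda}$. Under hidden regular variation, Das and Fasen-Hartmann (2018) and Cai and Musta (2020) extrapolate with an exponent that involves the coefficient $\eta$ of Ledford and Tawn (1996). The conditional extreme value model (Heffernan and Tawn, 2004; Heffernan and Resnick, 2007) leads to a third exponent. It was identified by Kulik and Soulier (2015), who observe that this model accommodates both tail dependent and tail independent pairs, and who name inference as a direction for further work.

Recent work on related systemic risk measures also fixes the regime in advance (Wang et al., 2026; Zhong, 2026). For joint exceedance probabilities, Draisma et al. (2004) treat tail dependence and the Ledford–Tawn model together. We know of no MES estimator shown to be rate optimal across the three models.

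The present article makes three contributions. First, we place these models in one continuum and construct a single estimator for all of it. It neither tests for tail dependence nor estimates $\gamma_X$ or $\eta$. In the spirit of the indirect method of Daouia et al. (2018), it extrapolates a well-behaved auxiliary functional and converts the result into the target. Here the conversion involves an unknown function, which we estimate one layer of losses at a time, each layer selecting its own threshold.

Second, we find the minimax rate and the cost of not knowing the model. Ignorance of the regime costs nothing in rate. Ignorance of the moment and second-order exponents costs at most an iterated logarithm. This depends on the convergence of the whole conditional distribution: if only its mean is assumed to converge, the cost is a power of $n$.

Third, we give Gaussian confidence intervals whose coverage is uniform across the regimes, for a user who has a bound on the rate and for $\lambda$ bounded away from zero. We also add a safeguard that gives consistency for a Pareto loss under a positively correlated Gaussian copula, which lies outside the continuum.

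Section 2 describes the model and Section 3 the estimator. Section 4 deals with optimality. Section 5 covers confidence intervals, expectile levels and the safeguard. All results are asymptotic and concern independent data. Their proofs are in the Appendix.

## 2 Basic properties

### 2.1 Setting and objective

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The loss $X$ is real-valued and integrable, and $Y$ has a continuous distribution function $F_Y$. Then $V=1-F_Y(Y)$ is uniform. For $0<v\le1$ and $x>0$, put
$$M(v)=E(X\mid V\le v),\qquad S_v^\pm(x)=P(\pm X>x\mid V\le v).$$
Thus $\mathrm{QMES}(\tau)=M(1-\tau)$ and $\mathrm{XMES}(\tau)=M(1-F_Y(\xi_\tau))$.

For a pair $G=(G^+,G^-)$ of integrable functions on $(0,\infty)$, write
$$G^\Sigma=G^++G^-,\qquad \mu(G)=\int_0^\infty(G^+-G^-),\qquad \|G\|_E=\int_E(|G^+|+|G^-|),$$
and $\|G\|=\|G\|_{(0,\infty)}$. Call $G$ a *profile* if both components are nonnegative and nonincreasing. We have $M(v)=\mu(S_v)$, and $\|S_v-S_{v'}\|$ is the Wasserstein distance between the two conditional laws.

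Fix $K\ge2$. Our targets are $M(p)$ and $S_p$ for $p\in\Pi_n=[n^{-K},K/n]$.

### 2.2 Conditional scaling model

For $|a|\le K$ and $0\le\theta\le K$, consider the rescaled profiles
$$G_v(z)=v^{-\theta}S_v(zv^{-a}),\qquad 0<v\le 1 .$$
The losses that matter in a crisis of probability $v$ have size $v^{-a}$, and they occur in a fraction of order $v^\theta$ of such crises. Let $\nu=(\alpha,\beta,\kappa)$, where $1+1/K\le\beta\le\alpha\le K$ and $1/K\le\kappa\le K$.

**Condition $\mathcal{CS}(a,\theta,\nu)$.** There is a profile $G_0$ with $\mu(G_0)\ge1/K$ such that, for all $v\in[0,1]$ and $z>0$,
$$G_v^\Sigma(z)\le K\min(z^{-1+1/K},z^{-\alpha}),\qquad G_v^\Sigma(1/K)\ge1/K,\tag{1}$$
$$\|G_v-G_0\|_{(z,\infty)}\le K\,v^{\kappa(1+\theta)}\min(1,z^{1-\beta}).\tag{2}$$

Let $\mathcal P(\nu)$ be the set of laws satisfying this condition for *some* $(a,\theta)$. With $\lambda=a-\theta$, inequality (2) yields
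$$|v^\lambda M(v)-\mu(G_0)|\le Kv^{\kappa(1+\theta)}.\tag{3}$$

When $\theta=0$, the condition is a second-order version of the conditional extreme value model with scale normalization. Suppose instead that $P(X>x)=x^{-1/\gamma_X}$ for $x\ge1$, and take $a=\gamma_X$ and $\theta=1/\eta-1$. Then $G_v^+(z)$ is the function $c_{1/v}(z^{-1/\gamma_X},1)$ of Cai and Musta (2020), and the condition is a second-order version of their model.

The tail dependence model is included as well. Write $\bar F_X=1-F_X$.

**Proposition 1.** *Let $X>0$ be continuous and second-order regularly varying, with tail index $\gamma\in(0,1)$ and second-order parameter $\rho<0$. Let $(X,Y)$ have a tail copula $R$ with $R(1,1)>0$. Suppose that, for some $\beta_0>\gamma$ and $\kappa_0>0$,*
$$\sup_{x>0}\frac{|v^{-1}P(\bar F_X(X)\le xv,\ V\le v)-R(x,1)|}{\min(x^{\beta_0},1)}=O(v^{\kappa_0}),\qquad v\to0.\tag{4}$$
*If $0<\kappa\le\kappa_0$ and $\kappa<|\rho|$, then $\mathcal{CS}(\gamma,0,\nu)$ holds for $K$ large enough, with $\alpha=1/\gamma$ and $\beta=\min(\beta_0,1)/\gamma$.*

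Bound (4) is part of condition $\mathcal{JC}_2$ of Daouia et al. (2018). Every positive loss covered by their Theorems 4 and 5 therefore falls under our model.

## 3 Estimation of the Marginal Expected Shortfall

### 3.1 Estimation at intermediate levels

The curve $z\mapsto zG^\Sigma(z)$ shows how the mean absolute loss is spread over orders of magnitude. For a nonzero profile $G$, we measure the height $A=A(G)$ and the position $B=B(G)$ of its peak by
$$\int_0^\infty\Big(\frac{zG^\Sigma(z)}{A}-1\Big)_+^2\frac{dz}z=1,\qquad \log B=\int_0^\infty \log z\,\Big(\frac{zG^\Sigma(z)}{A}-1\Big)_+^2\frac{dz}z .\tag{5}$$
The curve is bounded and tends to zero at $0$ and at $\infty$. The first integral therefore decreases continuously in $A$ from $\infty$ to $0$, strictly while it is positive, and $A$ is unique. Only the neighbourhood of the peak enters (5), which is why no second moment will be needed.

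Define the standardized profile $G^\circ(z)=(B/A)\,G(Bz)$. Replacing $G$ by $cG(\cdot/b)$ multiplies $A$ by $cb$, multiplies $B$ by $b$, and leaves $G^\circ$ unchanged. Standardization thus removes both unknown exponents.

Let $X_{[1]},\dots,X_{[n]}$ be the $X_i$ arranged by decreasing $Y_i$, and set
$$\hat S_k^\pm(x)=\frac1k\sum_{i\le k}\mathbb 1\{\pm X_{[i]}>x\},\qquad \hat A_k=A(\hat S_k),\qquad \hat B_k=B(\hat S_k),\qquad \hat m_k=\frac{k\hat A_k}{\hat B_k},$$
with $\hat m_k=0$ if $\hat S_k=0$. The statistic $\hat m_k$ is an effective sample size. It has the order $k(k/n)^\theta$, although its computation does not involve $\theta$.

### 3.2 Threshold selection and extrapolation

Let $L=L_n$ tend slowly to infinity. Let $\mathcal D$ be the set of powers of two in $[1,n/2]$. The admissible thresholds are
$$\mathcal K=\{k\in\mathcal D:\ k\le n/4,\ \ \hat m_{k'}\ge L\text{ for all }k'\in\mathcal D\text{ with }k'\ge k\}.$$
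If $\mathcal K$ is empty, the estimators may be defined arbitrarily.

Split $(0,\infty)$ into the layers $\Lambda_0=(0,1]$ and $\Lambda_j=(2^{j-1},2^j]$, $j\ge1$. Put $N_{0,k}=\hat m_k$ and $N_{j,k}=k\hat S_k^\Sigma(2^{j-3}\hat B_k)$ for $j\ge1$, and define
$$\sigma_{j,k}=2^j\sqrt{L(N_{j,k}+L)}\big/\hat m_k .$$

Given elements $T_k$ of a normed space and radii $\sigma_k$, $k\in\mathcal K$, we *select* the smallest minimizer $\hat k$ of
$$\sigma_k+\max_{k'\in\mathcal K,\,k'\le k}\big(\|T_k-T_{k'}\|-\sigma_k-\sigma_{k'}\big)_+ .\tag{6}$$
This is a rule of the type introduced by Goldenshluger and Lepski (2011). We apply it to three objects.

*Height.* Select $\hat\lambda$ among the slopes $\hat\lambda_k=\log_2(\hat A_k/\hat A_{2k})$, with radii $\sigma_{0,k}$. Select $\hat c$ among the intercepts $\log\hat A_k+\hat\lambda_k\log(k/n)$, with radii $\sigma_{0,k}\log n$. Following Weissman (1978), extrapolate by $\hat A^\star(p)=e^{\hat c}p^{-\hat\lambda}$.

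*Position.* Construct $\hat B^\star(p)$ from the $\hat B_k$ in the same way.

*Shape.* For each $0\le j\le\log_2n$, select $k_j$ from the profiles $\hat S_k^\circ$, using the norm $\|\cdot\|_{\Lambda_j}$ and the radii $\sigma_{j,k}$. On $\Lambda_j$, let $\hat H$ be the soft-thresholded pair
$$\hat H=\big(1-\sigma_{j,k_j}/\|\hat S^\circ_{k_j}\|_{\Lambda_j}\big)_+\,\hat S^\circ_{k_j},$$
read as zero if the norm vanishes. Put $\hat H=0$ on the remaining layers.

The estimators of $S_p$ and $M(p)$ are
$$\hat S_p^\star(x)=\frac{\hat A^\star(p)}{\hat B^\star(p)}\,\hat H\Big(\frac x{\hat B^\star(p)}\Big),\qquad \hat M^\star(p)=\mu(\hat S_p^\star)=\hat A^\star(p)\,\mu(\hat H).$$

### 3.3 Rate of convergence

Put
$$r=\frac{\kappa}{1+2\kappa},\qquad s=\frac{\kappa(\alpha-1)}{\kappa\alpha+\alpha-\beta},\qquad \psi_\nu(n)=n^{-r}\log n+n^{-s}.$$

**Theorem 1.** *There is $C_0=C_0(K)$ with the following property. If $C_0\log\log n\le L\le\log n$, then for every $\nu$ there is a constant $C$ such that*
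$$\inf_{P\in\mathcal P(\nu)}P\Big(\sup_{p\in\Pi_n}\frac{\|\hat S_p^\star-S_p\|}{M(p)}\le C\,\psi_\nu(n/L)\Big)\longrightarrow1 .$$
*In particular, the same bound holds for $|\hat M^\star(p)/M(p)-1|$. When $s\ge r$, the constant $C$ depends only on $K$.*

Any $L\le\log n$ with $L/\log\log n\to\infty$ is eventually valid for every $K$, and the procedure then uses no information about the model. The norm bound also controls $E\{f(X)\mid V\le p\}$ simultaneously for all 1-Lipschitz $f$, with errors measured relative to $M(p)$. This includes all stop-loss premiums conditional on a crisis.

The second term of $\psi_\nu$ dominates exactly when
$$\beta-1<\kappa(2-\alpha).$$
It never does so for $\alpha\ge2$. For $\alpha<2$, the finite-variance rate survives as long as the high layers converge fast enough.

In the setting of Proposition 1 with $\gamma<1/2$, Theorem 1 gives every rate exponent below $\min\{\kappa_0/(1+2\kappa_0),\,|\rho|/(1+2|\rho|)\}$. Theorems 4 and 5 of Daouia et al. (2018) have the smaller quantity $\gamma|\rho|/(1+|\rho|+2\gamma|\rho|)$ in place of the second entry. Our rate is thus at least as fast as any that they allow, although the estimator does not assume tail dependence.

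## 4 Optimality and the cost of adaptation

In this section $p_n$ is any sequence with $p_n\in\Pi_n$, and the relative error of an estimator $T$ is $|T/M(p_n)-1|$. The first result identifies $\psi_\nu(n)$ as the minimax rate, whether or not $\theta$ is known.

**Theorem 2.** *(i) There is an estimator, depending on $\nu$ but not on $(a,\theta)$, whose relative error is $O_P(\psi_\nu(n))$ uniformly over $\mathcal P(\nu)$.*

*(ii) Fix $\nu$, $\theta_0\ge0$ and $0<a_0\le(1+\theta_0)/\alpha$, and let $K$ be large enough. There is $c>0$ such that, for large $n$ and every estimator $T$,*
$$\sup_{P\in\mathcal P(\nu)}P\big(|T/M(p_n)-1|>c\,\psi_\nu(n)\big)\ge1/3 .$$
*The supremum may be restricted to laws with $\theta=\theta_0$, with $a$ in any fixed neighbourhood of $a_0$, and with a prescribed continuous $F_Y$. If $\theta_0=0$, it may be further restricted to tail dependent laws.*

The exponent $r$ is familiar from Hall and Welsh (1984) and Drees and Huang (1998). The exponent $s$ comes from losses that are too rare to be observed and yet affect the mean.

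Theorems 1 and 2 leave two questions: whether $L$ can be dispensed with, and whether (2) can be weakened to its consequence (3). For $1<\alpha<2$, let $\mathcal Q(\alpha,\kappa)$ consist of the laws such that, for $\theta=0$ and some $|a|\le K$ and $\mu\ge1/K$, both (1) and $|v^aM(v)-\mu|\le Kv^\kappa$ hold for $0<v\le1$. Put
$$s_1(\alpha,\kappa)=\Big(\frac\alpha{\alpha-1}+\frac1\kappa\Big)^{-1}.$$

**Theorem 3.** *In each part, let $K$ be large enough given the exponents.*

*(i) Fix $1<\beta\le\alpha$ and $0<\kappa_1<\kappa_2$. There is $c>0$ such that, for large $n$ and every estimator $T$,*
$$\sup_{\kappa_1\le\kappa\le\kappa_2}\ \sup_{P\in\mathcal P(\alpha,\beta,\kappa)}P\Big(\Big|\frac T{M(p_n)}-1\Big|>c\Big(\frac{\log\log n}n\Big)^{\kappa/(1+2\kappa)}\log n\Big)\ge\frac13 .$$

*(ii) If $(\alpha,\kappa)$ is known, relative error $O_P(n^{-s_1(\alpha,\kappa)}\log n)$ is attainable uniformly over $\mathcal Q(\alpha,\kappa)$. Now let $1<\alpha_1<\alpha_2<2$ and $0<\kappa_1<\kappa_2$. There is $c>0$ such that, for large $n$, every estimator has relative error above $cn^{-s_1(\alpha_1,\kappa_1)}$ with probability at least $1/3$ under some law in $\mathcal Q(\alpha_1,\kappa_2)\cup\mathcal Q(\alpha_2,\kappa_1)$.*

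Part (i) shows that the iterated logarithm is needed in the first term of the rate. The same cost arises for the tail index (Carpentier and Kim, 2015; Boucheron and Thomas, 2015), and we follow their use of many hypotheses. We do not know whether it is needed in the second term.

Since $s_1$ is strictly increasing in both arguments, part (ii) says that every estimator misses the attainable rate on one of the two classes by a power of $n$.

## 5 Inference and extensions

### 5.1 Confidence intervals

A centered Gaussian limit is obtained by undersmoothing. Choose an effective sample size $\ell_n$, and let $U$ be uniform on $(0,1)$ and independent of the data. Let $k$ be the smallest element of $\mathcal K$ with $\hat m_k\ge2^U\ell_n$. The role of $U$ is only to prevent near-ties in this choice. Define
$$\tilde M^\star(p)=\hat A_k\Big(\frac k{np}\Big)^{\hat\lambda}\mu(\hat H),\qquad \hat\omega^2=\frac{\sum_{i\le k}\hat\varphi_i^2}{(\sum_{i\le k}\hat\varphi_i)^2}+\frac{\hat\lambda^2-1}k,$$
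where $\hat\varphi_i=\int_0^{|X_{[i]}|}(x\hat S_k^\Sigma(x)/\hat A_k-1)_+\,dx$.

**Theorem 4.** *Let $L$ be as in Theorem 1. Suppose that $\ell_n/L\to\infty$ and $\sqrt{\ell_n}\,\psi_\nu(n/L)\to0$. Then $\hat\omega$ has exact order $\ell_n^{-1/2}$ in probability, and*
$$\frac1{\hat\omega}\Big(\frac{\tilde M^\star(p)}{M(p)}-1\Big)\xrightarrow{d}\mathcal N(0,1),$$
*uniformly over $p\in\Pi_n$ and over the laws in $\mathcal P(\nu)$ with $|\lambda|\ge1/K$.*

Choosing $\ell_n$ requires a bound on the rate, but no knowledge of the regime. The uniformity includes sequences of laws with $\theta\downarrow0$, so coverage is preserved at the boundary between the regimes.

### 5.2 Expectile-based MES

**Corollary 1.** *Fix a law in $\mathcal P(\nu)$, and let $L$ be as in Theorem 1. Suppose that $Y$ is integrable and satisfies the second-order condition $\mathcal C_2(\gamma_Y,\rho_Y,A_Y)$ of Daouia et al. (2018), with $0<\gamma_Y<1$. Let $1-F_Y(\xi_{\tau_n})\in\Pi_n$, and let $\hat\gamma_Y-\gamma_Y=O_P(\epsilon_n)$, where $\epsilon_n\to0$ and $1/q_{\tau_n}+|A_Y(1/(1-\tau_n))|=O(\epsilon_n)$. Then, with $\hat p=(\hat\gamma_Y^{-1}-1)(1-\tau_n)$,*
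$$\hat M^\star(\hat p)/\mathrm{XMES}(\tau_n)-1=O_P(\psi_\nu(n/L)+\epsilon_n).$$
*If the conditions of Theorem 4 hold and $\sqrt{\ell_n}\,\epsilon_n\to0$, then $\hat\omega^{-1}\{\tilde M^\star(\hat p)/\mathrm{XMES}(\tau_n)-1\}\xrightarrow{d}\mathcal N(0,1)$.*

### 5.3 A safeguard outside the scaling model

Let $\bar X_k=k^{-1}\sum_{i\le k}X_{[i]}$ and $x_n=\log n/\log\log n$. Let $\hat f$ be the function in the span of $1,x,\log x$ that satisfies
$$\hat f(x)=\log\bar X_{\lfloor ne^{-x}\rfloor}\qquad\text{for }x\in\{x_n,2x_n,4x_n\}.$$
Define $\check M^\star(p)$ as the point nearest to $\hat M^\star(p)$ in the interval with endpoints $\exp\{\hat f(\log(1/p))\pm1/\log\log n\}$. If one of the three averages is not positive, leave $\hat M^\star$ unchanged.

**Proposition 2.** *Let $L$ be as in Theorem 1.*

*(i) With probability tending to one uniformly over $\mathcal P(\nu)$, we have $\check M^\star=\hat M^\star$ on $\Pi_n$.*

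*(ii) Suppose only that, for some $\epsilon>0$, $E|X|^{1+\epsilon}<\infty$ and $\log M(e^{-x})=\lambda x+c_1\log x+c_2+O(x^{-\epsilon})$ as $x\to\infty$. Then $\sup_{p\in\Pi_n}|\check M^\star(p)/M(p)-1|\to0$ in probability.*

*(iii) The assumptions of (ii) hold if $X$ is Pareto with tail index $\gamma\in(0,1)$ and $(X,Y)$ has a Gaussian copula with correlation $\varrho\in(0,1)$. In that case $\lambda=\gamma\varrho^2/\{1-\gamma(1-\varrho^2)\}$ and $c_1=(\gamma-\lambda)/2>0$.*

## Appendix: Proofs

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $K$.

### A.1 Preliminary lemmas

For a profile $G$ with $B=B(G)$, put $W_0=(0,2B]$ and $g_0=1$. For $j\ge1$, put $W_j=(2^{j-2}B,2^{j+1}B]$ and $g_j=G^\Sigma(2^{j-2}B)$.

**Lemma 1.** *There are $\varepsilon>0$ and a compact interval $Z\subset(0,\infty)$, depending only on $K$, with the following property. Let $G$ satisfy (1), and let $H$ be a profile with $\|H-G\|\le\varepsilon$. Then $A(H)\asymp1$ and $B(H)\asymp1$. The function $zH^\Sigma(z)$ is at most $C$ everywhere, and at most $\min\{A(G),A(H)\}$ outside $Z$. Moreover,*
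$$\delta:=\Big|\log\frac{A(H)}{A(G)}\Big|+\Big|\log\frac{B(H)}{B(G)}\Big|\le C\|H-G\|_Z\le\log2,\tag{7}$$
$$\|H^\circ-G^\circ\|_{\Lambda_j}\le C\big(\|H-G\|_{W_j}+2^jg_j\|H-G\|_Z\big),\qquad j\ge0.\tag{8}$$

*Proof.* By monotonicity, $zH^\Sigma(z)\le\|H\|\le C$, so $A(H)\le C$. If $\varepsilon\le1/(4K^2)$, then
$$H^\Sigma\Big(\frac1{2K}\Big)\ge2K\int_{1/(2K)}^{1/K}H^\Sigma\ge\frac1{2K}.$$
Hence $zH^\Sigma(z)\ge1/(8K^2)$ on $[1/(4K),1/(2K)]$, and (5) forces $A(H)\ge c_0:=1/(24K^2)$.

Next, $zH^\Sigma(z)\le2\int_{z/2}^zG^\Sigma+2\varepsilon$. For $\varepsilon\le c_0/4$, the envelope in (1) makes this at most $c_0$ outside a fixed compact interval $Z$. The integrals (5) may therefore be restricted to $Z$, and $B(H)\in Z$. All of this applies to $H=G$ as well.

Let $\Psi_G(y)=\int_Z(yzG^\Sigma(z)-1)_+^2\,dz/z$. The ratio $\Psi_G(y)/y^2$ is nondecreasing and $\Psi_G(1/A(G))=1$, so
$$|y^2A(G)^2-1|\le|\Psi_G(y)-1|.$$
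At $y=1/A(H)$ the right side equals $|\Psi_G(y)-\Psi_H(y)|\le C\|H-G\|_Z$. This proves the bound on $A$ in (7), and the bound on $B$ follows from (5). Decreasing $\varepsilon$ gives the last inequality in (7).

For (8), write $B'=B(H)$, so that $B'\Lambda_j\subset W_j$. In $H^\circ(z)=\{B'/A(H)\}H(B'z)$, replacing $H(B'z)$ by $G(B'z)$ costs at most $C\|H-G\|_{W_j}$. Replacing the prefactor by $B/A(G)$ costs at most $C\delta2^jg_j$. Finally, $G^\pm(B'z)-G^\pm(Bz)$ has constant sign, so its $L^1$ norm on $\Lambda_j$ is
$$\Big|\frac1{B'}\int_{B'\Lambda_j}G^\pm-\frac1B\int_{B\Lambda_j}G^\pm\Big|\le C\delta2^jg_j.\qquad\square$$

Under $\mathcal{CS}$, (1) and Lemma 1 give $g_j\le C2^{-j\alpha}$ for $G=G_v$, and
$$\|G_v^\circ\|_{\Lambda_j}\le C2^{j(1-\alpha)},\qquad0\le v\le1.\tag{9}$$
With $w=v^{1+\theta}$, we also have
$$\Big|\log\frac{A(G_v)}{A(G_0)}\Big|+\Big|\log\frac{B(G_v)}{B(G_0)}\Big|\le Cw^\kappa,\qquad\|G_v^\circ-G_0^\circ\|_{\Lambda_j}\le C2^{j(1-\beta)}w^\kappa.\tag{10}$$
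If $Kw^\kappa\le\varepsilon$, this follows from (2), (7), (8) and $\beta\le\alpha$. Otherwise it follows from (9) and the bounds on $A$ and $B$.

**Lemma 2.** *Suppose that $\|T_k-T'_k\|\le\sigma_k$ for all $k\in\mathcal K$. For a given $T$, put $b_k=\max_{k'\in\mathcal K,\,k'\le k}\|T'_{k'}-T\|$. Then the index selected by (6) satisfies*
$$\|T_{\hat k}-T\|+\sigma_{\hat k}\le7\min_{k\in\mathcal K}(b_k+\sigma_k).$$

*Proof.* Denote the criterion (6) by $J_k$. For any $k$, we have $\sigma_{\hat k}\le J_{\hat k}\le J_k\le\sigma_k+2b_k$. The criterion at the larger of $k$ and $\hat k$ gives $\|T_{\hat k}-T_k\|\le J_{\hat k}+J_k$. Add $\|T_k-T\|\le\sigma_k+b_k$. $\square$

Now put $q=4\log\log n$, $w_k=(k/n)^{1+\theta}$ and $m_k=nw_k\le k$. Let $u=u_k$ be the $(k+1)$th smallest $V_i$, and let $\hat G_k(z)=u^{-\theta}\hat S_k(zu^{-a})$. By equivariance,
$$\hat A_k=u^{-\lambda}A(\hat G_k),\qquad\hat B_k=u^{-a}B(\hat G_k),\qquad\hat S_k^\circ=\hat G_k^\circ.\tag{11}$$
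Given $u$, the variables $X_{[1]},\dots,X_{[k]}$ are, up to order, independent with the law of $X$ given $V\le u$. Thus $ku^\theta\hat G_k^\pm(z)$ and $ku^\theta\hat G_k^\Sigma(z)$ are conditionally binomial, and $\hat G_k$ has conditional mean $G_u$.

By Bernstein's inequality, a binomial variable $N$ satisfies $\|N-EN\|_{L^d}\le C(\sqrt{d\,EN}+d)$ for $d\ge1$ (Boucheron et al., 2013, Chapter 2). Suppose that $|\log(nu/k)|\le\log2$, so that $ku^\theta\asymp m_k$. Minkowski's integral inequality gives, conditionally on $u$,
$$\big\|\,\|\hat G_k-G_u\|_E\big\|_{L^d}\le C\int_E\Big(\sqrt{dG_u^\Sigma(z)/m_k}+d/m_k\Big)dz.\tag{12}$$
Since $E|N-EN|\le\min(2EN,\sqrt{EN})$, we also have
$$E\big(\|\hat G_k-G_u\|\mid u\big)\le C\int_0^\infty\min\Big(G_u^\Sigma,\sqrt{G_u^\Sigma/m_k}\Big)\le Cm_k^{-c}\tag{13}$$
for $m_k\ge1$. The last step splits the integral at $m_k^{1/4}$ and uses (1).

**Lemma 3.** *Let $C_0\log\log n\le L\le\log n$, with $C_0$ large enough. There is an event $\mathcal E$, whose probability tends to one uniformly under $\mathcal{CS}$, on which the following hold with constants independent of $C_0$.*

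*(a) For every $m\in[L,n]$ there is $k\in\mathcal K$ with $m_k\asymp m$.*

*(b) For $k\in\mathcal K\cup2\mathcal K$, we have $\hat m_k\asymp m_k$, $\|\hat G_k-G_{u_k}\|\le\varepsilon$, and*
$$|\log(nu_k/k)|\le C\sqrt{q/k}\le\log2,\qquad\|\hat G_k-G_{u_k}\|_Z\le C\sqrt{q/m_k}.$$

*(c) For $k\in\mathcal K$ and $0\le j\le\log_2n$,*
$$\|\hat S_k^\circ-G_{u_k}^\circ\|_{\Lambda_j}\le\sigma_{j,k}\le C2^j\sqrt{L(m_k2^{-j\alpha}+L)}\big/m_k .$$

*Proof.* Let $\mathcal D_*=\{k\in\mathcal D:m_k\ge C_1q\}$, where $C_1=C_1(K)$ is large. We first work on $\mathcal D_*$.

By Bernstein's inequality, the bound on $u_k$ in (b) fails for some $k$ with probability at most $Ce^{-q}\log n$. Since $2\le m_{2k}/m_k\le2^{1+K}$, (13) and Markov's inequality show that the bounds $\|\hat G_k-G_{u_k}\|\le\varepsilon$ fail with additional probability at most $Cq^{-c}$.

Let $B$, $W_j$ and $g_j$ refer to $G_{u_k}$; they are fixed given $u_k$. Apply Markov's inequality to the moment bounds with $d=q$. Outside an event of probability at most $Ce^{-q}\log^2n$, we obtain for all $k$ and $j$ the bound on $Z$ in (b), together with
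$$\|\hat G_k-G_{u_k}\|_{W_j}\le C2^j\big(\sqrt{qg_j/m_k}+q/m_k\big),$$
$$\tfrac12G_{u_k}^\Sigma(z)-Cq/m_k\le\hat G_k^\Sigma(z)\le2G_{u_k}^\Sigma(z)+Cq/m_k,\qquad z\in\{2^{j-4}B,\,2^{j-2}B\}.$$
Let $\mathcal E$ be the event that all these bounds hold.

On $\mathcal E$, Lemma 1 and (11) give $\hat m_k\asymp m_k$ and $B(\hat G_k)\in[B/2,2B]$. For $j\ge1$, the count $N_{j,k}$ thus lies between $ku_k^\theta\hat G_k^\Sigma(2^{j-2}B)$ and $ku_k^\theta\hat G_k^\Sigma(2^{j-4}B)$. Hence
$$m_kg_j\le C(N_{j,k}+q),\qquad N_{j,k}\le C(m_k2^{-j\alpha}+q),$$
and both inequalities also hold for $j=0$. By (8) and $g_j\le C\sqrt{g_j}$, the left side of (c) is at most $C2^j\sqrt{q(N_{j,k}+q)}/\hat m_k$. This is at most $\sigma_{j,k}$ when $C_0$ is large. The upper bound in (c) follows from the bound on $N_{j,k}$.

It remains to locate $\mathcal K$. The smallest $k\in\mathcal D_*$ has $m_k\le2^{1+K}C_1q$, and therefore $\hat m_k<L$ if $C_0$ is large. So $\mathcal K\cup2\mathcal K\subset\mathcal D_*$. Conversely, $\mathcal K$ contains every $k\in\mathcal D$ with $k\le n/4$ and $m_k\ge CL$. This gives (a). $\square$

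### A.2 Proof of Proposition 1

Constants here depend on the law. Second-order regular variation with $\kappa<|\rho|$ implies $\bar F_X(y)=c_Xy^{-\alpha}\{1+O(y^{-\alpha\kappa})\}$ for some $c_X>0$ (de Haan and Ferreira, 2006, Section 2.3). Write
$$R(x)=R(x,1),\qquad x=c_Xz^{-\alpha},\qquad x'=\bar F_X(zv^{-\gamma})/v,$$
and take $G_0^+(z)=R(x)$ and $G_0^-=0$. Since $x'\le Cx$, $G_v^+(z)\le\min(1,x')$ and $R(x)\le\min(1,x)$, the envelope in (1) holds. For small $v$, (4) gives $|G_v^+(z)-R(x')|\le Cv^\kappa\min(1,z^{-\beta})$.

Evaluating (4) at $x=1/v$ shows that $1-R(x)\le Cx^{-\kappa}$. A tail copula is concave, so the derivative of $R$ is at most $C\min(1,x^{-1-\kappa})$. If $xv$ is below a small constant, then $|x'/x-1|\le C(xv)^\kappa\le1/2$, whence
$$|R(x')-R(x)|\le Cv^\kappa\min(1,x^{1+\kappa}).$$
Otherwise $z$ is bounded and $x,x'\ge c/v$, whence $|R(x')-R(x)|\le Cv^\kappa$.

Thus $|G_v^+(z)-G_0^+(z)|\le Cv^\kappa\min(1,z^{-\beta})$ for small $v$. The envelope gives the same bound for the other $v$. Integration yields (2).

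Finally, there are $z_0,v_0>0$ with $G_v^+(z_0)\ge1/2$ for $v\le v_0$. For $v>v_0$ we have $G_v^+\ge v_0G_{v_0}^+$. This gives the lower bound in (1), and $\mu(G_0)>0$. $\square$

### A.3 Proof of Theorem 1

Work on $\mathcal E$ and put $n'=n/L$.

*Height and position.* By (11),
$$\log\hat A_k=\log A(G_0)-\lambda\log\frac kn+\log\frac{A(G_{u_k})}{A(G_0)}+e_k,\qquad e_k=\log\frac{A(\hat G_k)}{A(G_{u_k})}-\lambda\log\frac{nu_k}k.\tag{14}$$
The third term is $O(w_k^\kappa)$ by (10). By (7) and Lemma 3(b), $|e_k|\le C\sqrt{q/m_k}$. For $C_0$ large, the contributions of $e_k$ and $e_{2k}$ to the slope and to the intercept therefore lie within the respective radii.

Apply Lemma 2 at a threshold with $m_k\asymp L(n')^{2r}$. There, both $w_k^\kappa$ and $\sigma_{0,k}$ are $O((n')^{-r})$. We obtain
$$|\hat\lambda-\lambda|\le C(n')^{-r},\qquad\sup_{p\in\Pi_n}\Big|\log\frac{\hat A^\star(p)}{A(G_0)p^{-\lambda}}\Big|\le C(n')^{-r}\log n.\tag{15}$$
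The same argument compares $\hat B^\star(p)$ with $B(G_0)p^{-a}$.

*Shape.* Let $t=\alpha+(\alpha-\beta)/\kappa$, so that $t\ge\alpha$ and $s=(\alpha-1)/t$. For $2^{jt}\le n'$, put
$$m^{(j)}=L\,2^{j\alpha}(n'2^{-jt})^{2r}\in[L2^{j\alpha},n],\qquad d_j=2^{j(1-\alpha)}(n'2^{-jt})^{-r}.\tag{16}$$
Take $k\in\mathcal K$ with $m_k\asymp m^{(j)}$. Lemma 3(c) gives $\sigma_{j,k}\le Cd_j$. Furthermore,
$$m^{(j)}/n=2^{j(\alpha-t)}(n'2^{-jt})^{2r-1}\qquad\text{and}\qquad\kappa(1-2r)=r,$$
so $2^{j(1-\beta)}w_k^\kappa\asymp d_j$. Thresholding moves the selected profile by at most its radius. Lemma 2 and (10) therefore yield $\|\hat H-G_0^\circ\|_{\Lambda_j}\le Cd_j$.

The sequence $d_j$ is geometric. It equals $(n')^{-r}$ at $j=0$, and $(n')^{-s}$ at the real $j$ for which $2^{jt}=n'$. Its sum is thus at most $C(n')^{-r}\log n$ if $s\ge r$, and at most $C_\nu(n')^{-s}$ if $s<r$.

Now let $2^{jt}>n'$. If $j>\log_2n$, then $\hat H=0$ on $\Lambda_j$. Otherwise, by Lemma 3(c),
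$$\|\hat H\|_{\Lambda_j}=\big(\|\hat S^\circ_{k_j}\|_{\Lambda_j}-\sigma_{j,k_j}\big)_+\le\|G^\circ_{u_{k_j}}\|_{\Lambda_j}.$$
By (9), these layers contribute at most $C(n')^{-s}$ in total. Hence
$$\|\hat H-G_0^\circ\|\le C_\nu\,\psi_\nu(n').\tag{17}$$

*Conclusion.* Every profile satisfies $\|G(\cdot/b)-G\|=|b-1|\,\|G\|$, by monotonicity. By (15), its analogue for $\hat B^\star$, and (17), the estimator $\hat S_p^\star$ is therefore within $C_\nu p^{-\lambda}\psi_\nu(n')$ of $x\mapsto p^\theta G_0(xp^a)$. By (2), the latter is within $Kp^{-\lambda+\kappa}\le Cp^{-\lambda}n^{-r}$ of $S_p$. Since $M(p)\asymp p^{-\lambda}$ by (3), the theorem follows. $\square$

### A.4 Proof of Theorem 2

*Part (i).* Define $\mathcal K$ with $L=\log n$, but define $m^{(j)}$ and $d_j$ by (16) with $L=1$ and $n'=n$. For $2^{jt}\le n$ we have $m^{(j)}\ge\min(n^{2r},n^{\alpha/t})$, which eventually exceeds $\log n$. Let $k_j\in\mathcal K$ minimize $|\log(\hat m_k/m^{(j)})|$. Put $\hat H=\hat S^\circ_{k_j}$ on these layers and $\hat H=0$ elsewhere, and use the estimator
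$$\hat A_{k_0}\,(k_0/np_n)^{\hat\lambda_{k_0}}\,\mu(\hat H).$$

On $\mathcal E$, each $k_j$ lies in a deterministic set of boundedly many $k$ with $m_k\asymp m^{(j)}$. For each such $k$, (8), (10) and (12) with $d=1$ bound the expected error on $\Lambda_j$, restricted to $\mathcal E$, by $Cd_j$. Similarly, (7), (12) and the bound $E|nu_k/k-1|\le Ck^{-1/2}$ give $|e_{k_0}|+|e_{2k_0}|=O_P(n^{-r})$. Sum over the layers as in A.3 and apply Markov's inequality.

*A family of laws.* From here to the end of A.5, constants used to verify membership of a class depend on the fixed exponents and not on $K$. Let $V$ and $U'$ be independent and uniform, let $Y=F_Y^{-1}(1-V)$, and put
$$X=V^{-a}\,\Xi_V\,\mathbb 1\{U'\le V^\theta\}.\tag{18}$$
Here $(\Xi_v)$ is a positive process independent of $(V,U')$, and $0<a\alpha\le1+\theta$. Let $\Upsilon$ be independent of $\Xi$, with $\Upsilon^{1+\theta}$ uniform. Then
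$$G_v^+(z)=(1+\theta)^{-1}P(\Xi_{v\Upsilon}\Upsilon^{-a}>z),\qquad P(\Upsilon^{-a}>z)\le z^{-\alpha}.$$
So $G_v^+(z)\le\min\{1,z^{-\alpha}E\sup_v\Xi_v^\alpha\}$. In every use below this moment is bounded, and $\inf_v\Xi_v\ge1/2$ with probability at least $1/2$. Hence (1) and the lower bound on the limiting mean hold for $K$ large.

We use the two-point bound: if two $n$-sample laws are within $1/4$ in total variation, every test errs with probability at least $3/8$ under one of them.

*Part (ii), the term $n^{-s}$.* Take $(a,\theta)=(a_0,\theta_0)$, $\zeta=(4n)^{1/t}$ and $w_0=v_0^{1+\theta}=\zeta^{-(\alpha-\beta)/\kappa}$. Under $P_0$, let $\Xi\equiv1$. Under $P_1$, let $\Xi_v=\zeta$ for all $v\le v_0$ on an event of probability $\zeta^{-\alpha}$, and let $\Xi_v=1$ in all other cases. The $n$-sample total variation distance is at most $nw_0\zeta^{-\alpha}=1/4$.

Under $P_0$, we have $G_v=G_0$ for all $v$. Under $P_1$, this holds for $v\le v_0$, while for $v>v_0$
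$$|G_v^+(z)-G_0^+(z)|\le\min(\zeta^{-\alpha},z^{-\alpha})\le w_0^\kappa\min(1,z^{-\beta}).$$
So (2) holds for both laws. Since $nv_0\to\infty$, eventually $p_n\le v_0$. The ratio of the two values of $M(p_n)$ is then $1+\zeta^{-\alpha}(\zeta-1)\ge1+cn^{-s}$.

*Part (ii), the term $n^{-r}\log n$.* Let $\xi$ be standard normal, and put
$$D=1/8,\qquad w_0=v_0^{1+\theta}=(D/n)^{1/(1+2\kappa)},\qquad\delta=w_0^\kappa=(D/n)^r.$$
Under $P_0$, let $\Xi_v=e^\xi$. Under $P_1$, let $\Xi_v=e^\xi\min(1,v/v_0)^\delta$.

The law $P_1$ also has the form (18) with exponent $a-\delta$ and process $\Xi'_v=e^\xi\max(v,v_0)^{-\delta}$. For large $n$ we have $e^\xi\le\Xi'_v\le\Xi'_0\le2e^\xi$, and
$$0\le\Xi'_0-\Xi'_{v\Upsilon}\le\Xi'_0\,\delta\log_+(v/v_0)\le\Xi'_0\,v^{\kappa(1+\theta)}/\kappa.$$
For nonnegative variables $R'\le R$,
$$\int_z^\infty\{P(R>x)-P(R'>x)\}\,dx\le E[(R-R')\mathbb 1\{R>z\}].$$
Apply this with $R=\Xi'_0\Upsilon^{\delta-a}$ and $R'=\Xi'_{v\Upsilon}\Upsilon^{\delta-a}$. As $P(R>z)\le Cz^{-\alpha}$, inequality (2) follows.

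The Kullback–Leibler divergence between the $n$-sample laws is
$$\frac{n\delta^2}2\int_0^{v_0}v^\theta\log^2(v_0/v)\,dv\le n\delta^2w_0=D.\tag{19}$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Denoting by $M_0$ and $M_1$ the two MES curves, direct integration gives
$$\log\frac{M_0(p_n)}{M_1(p_n)}=\delta\log\frac{v_0}{p_n}+\log\frac{1+\theta-a+\delta}{1+\theta-a}\asymp\delta\log n.\tag{20}$$

For each $n$, use the pair corresponding to the larger term of $\psi_\nu(n)$. When $\theta_0=0$, each process used to verify (2) is constant in $v$ near zero and has a supremum with moments of all orders. Breiman's lemma then shows that the four laws are tail dependent. $\square$

### A.5 Proof of Theorem 3

*Part (i).* Take $J=\lfloor\sqrt{\log n}\rfloor$ equally spaced values of $\kappa$ in $[\kappa_1,\kappa_2]$, in increasing order. For each of them use the last construction, with $\theta=0$, $a=1/\alpha$ and $D=\frac18\log\log n$. This gives laws $P_1,\dots,P_J$, a common reference law $P_0$, and numbers $\delta_i$ with $\delta_{i+1}/\delta_i\le\exp(-c\sqrt{\log n})$.

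By (20), the intervals $M_i(p_n)[1-c\delta_i\log n,\,1+c\delta_i\log n]$ are disjoint for small $c$ and large $n$. By (19) and Fano's inequality, the average over $i$ of the $P_i$-probability that $T$ falls in the $i$th interval is at most $(D+\log2)/\log J$. This tends to $1/4$.

*Part (ii).* For $\theta=0$ and $\alpha<2$, splitting the integral in (13) at $k^{1/\alpha}$ bounds it by $O(k^{1/\alpha-1})$. Since $\bar X_k=u_k^{-a}\mu(\hat G_k)$, for intermediate $k$ we get
$$\log\bar X_k=\log\mu-a\log(k/n)+O_P\big(k^{1/\alpha-1}+(k/n)^\kappa\big),$$
uniformly over $\mathcal Q(\alpha,\kappa)$. With $k\asymp n^{1-s_1/\kappa}$, both errors have order $n^{-s_1}$. The estimator $\bar X_k(k/np_n)^{\log_2(\bar X_k/\bar X_{2k})}$ then has the stated rate.

For the lower bound, use (18) with $a=1/2$ and $\theta=0$. Put
$$\delta=(4n)^{-s_1(\alpha_1,\kappa_1)},\qquad v_0=\delta^{1/\kappa_1},\qquad\zeta=\delta^{-1/(\alpha_1-1)}.$$
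Under both laws, let $\Xi_v=1$ for $v>v_0$. For $v\le v_0$, let $\Xi_v=1-\delta$ under $P_1$, and let $\Xi_v=1-\delta+\zeta\chi$ under $P_0$, where $\chi$ is Bernoulli with mean $\zeta^{-\alpha_1}$.

Under $P_0$ we have $E\Xi_v=1$, so $M(v)=2v^{-1/2}$ exactly and $P_0\in\mathcal Q(\alpha_1,\kappa_2)$. Under $P_1$,
$$|v^{1/2}M(v)-2(1-\delta)|\le2\delta\,\mathbb 1\{v>v_0\}\le2v^{\kappa_1},$$
so $P_1\in\mathcal Q(\alpha_2,\kappa_1)$. The $n$-sample total variation distance is at most $nv_0\zeta^{-\alpha_1}=1/4$. Since $nv_0\to\infty$, the ratio of the two targets is eventually $1-\delta$. $\square$

### A.6 Proofs of Theorem 4 and Corollary 1

It suffices to argue along an arbitrary sequence of admissible laws and levels.

*Reduction to a deterministic threshold.* Let $m_k^0=m_kA(G_0)/B(G_0)$. By (7), (10), (11) and Lemma 3, $\hat m_k/m_k^0\to1$ on $\mathcal E$, uniformly over the $k$ with $m_k\asymp\ell_n$. The numbers $\log_2m_k^0$ are at least one unit apart, and $U$ is uniform. With probability tending to one, the chosen $k$ is therefore the smallest element of $\mathcal D$ with $m_k^0\ge2^U\ell_n$.

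Conditioning on $U$, we may take $k$ deterministic, with $m:=m_k\asymp\ell_n=o(n^{2r})$. Then $k\to\infty$, $k/n\to0$ and $\sqrt m\,w_k^\kappa\to0$. By (3), (14), (15) and (17),
$$\log\{\tilde M^\star(p)/M(p)\}=e_k+o_P(m^{-1/2}).$$

*Linearization.* Condition on $u=u_k$. Write
$$G=G_u,\qquad h(z)=(zG^\Sigma(z)/A(G)-1)_+,\qquad\varphi(y)=\int_0^yh,\qquad x=\log\{A(\hat G_k)/A(G)\}.$$
The function $h$ is bounded and supported in $Z$. Also $\int hG^\Sigma=A(G)\int h(h+1)\,dz/z\asymp1$.

The derivative of $y\mapsto(y-1)_+^2$ is Lipschitz. Subtracting the equations that define $A(\hat G_k)$ and $A(G)$ therefore gives, on $\mathcal E$,
$$x\int hG^\Sigma=\int h(\hat G_k^\Sigma-G^\Sigma)+O\Big(x^2+\int_Z(\hat G_k^\Sigma-G^\Sigma)^2\Big).$$
The remainder is $O_P(1/m)$, by (7), (12) and the binomial variance. Let $\varphi_i=\varphi(u^a|X_{[i]}|)$, $i\le k$, taken in random order. Given $u$, these variables are independent and bounded, with mean $u^\theta\int hG^\Sigma$. Thus
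$$x=\frac1k\sum_{i\le k}\Big(\frac{\varphi_i}{E(\varphi_1\mid u)}-1\Big)+O_P(1/m).\tag{21}$$

*Variance.* The leading term of (21) has conditional variance $(R_u-1)/k$, where
$$R_u=u^{-\theta}Q(G_u)\ge1,\qquad Q(G)=2\int\varphi hG^\Sigma\Big/\Big(\int hG^\Sigma\Big)^2.$$
Clearly $Q(G_u)\le C$. By Cauchy–Schwarz, $R_u\ge1/P(\varphi_1>0\mid u)\ge cu^{-\theta}$, so $Q(G_u)\asymp1$.

For profiles as in Lemma 1, (7) gives $|Q(H)-Q(G)|\le C\|H-G\|_Z$. Hence both $R_u$ and
$$k\sum\hat\varphi_i^2\Big/\Big(\sum\hat\varphi_i\Big)^2=u^{-\theta}Q(\hat G_k)$$
equal $R^0\{1+o_P(1)\}$, where $R^0=(n/k)^\theta Q(G_0)\asymp k/m$ is deterministic. Put $\omega^2=(R^0-1+\lambda^2)/k$. Since $R_u-1+\lambda^2\ge K^{-2}R_u$, we conclude that $\omega^2\asymp1/m$ and that $\hat\omega/\omega\to1$ in probability.

*Limit.* After multiplication by $\sqrt m$, each term of the sum in (21) is $O(m^{-1/2})$. The conditional characteristic function of that sum at $y$ is therefore $\exp\{-y^2m(R^0-1)/(2k)\}+o_P(1)$, and its leading term does not depend on $u$. In addition, $\sqrt k\log(nu/k)\xrightarrow{d}\mathcal N(0,1)$. Since $e_k=x-\lambda\log(nu/k)$, it follows that $e_k/\omega\xrightarrow{d}\mathcal N(0,1)$. This proves Theorem 4.

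For Corollary 1, put $p=1-F_Y(\xi_{\tau_n})$. Proposition 1 of Daouia et al. (2018) gives
$$p=(\gamma_Y^{-1}-1)(1-\tau_n)\big\{1+O\big(1/q_{\tau_n}+|A_Y(1/(1-\tau_n))|\big)\big\}.$$
Replacing $p$ by $\hat p$ thus multiplies either estimator by $(\hat p/p)^{-\hat\lambda}=1+O_P(\epsilon_n)$. $\square$

### A.7 Proof of Proposition 2

*Part (ii).* We may assume $\epsilon\le1$. Let $f(x)=\lambda x+c_1\log x+c_2$. Take $x\in\{x_n,2x_n,4x_n\}$ and $k=\lfloor ne^{-x}\rfloor=n^{1-o(1)}$. With probability tending to one, $|\log(1/u_k)-x|\le n^{-1/3}$. In that case $M(u_k)=n^{o(1)}$, and the von Bahr–Esseen inequality gives
$$E\big(|\bar X_k-M(u_k)|^{1+\epsilon}\mid u_k\big)\le Ck^{-\epsilon}E|X|^{1+\epsilon}/u_k=n^{-\epsilon+o(1)}.$$
Thus $\hat f-f=O_P(x_n^{-\epsilon})$ at the three nodes.

In the variable $x/x_n$, the interpolation space is unchanged and the nodes are $1,2,4$. The interpolation is unique, because the logarithm is strictly concave. For $x\ge x_n$, it multiplies the nodal errors by at most $Cx/x_n$. So, uniformly over $\Pi_n$,
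$$\hat f(\log(1/p))-\log M(p)=O_P(x_n^{-\epsilon}\log\log n)=o_P(1/\log\log n).$$
This proves (ii).

*Part (i).* By (1) at $v=1$ and by (3), the preceding argument applies uniformly over $\mathcal P(\nu)$, with $\epsilon=1/(2K)$ and $c_1=0$. By Theorem 1, $\hat M^\star(p)$ then lies in the prescribed interval for all $p\in\Pi_n$, with probability tending to one.

*Part (iii).* Up to scale, $X=\bar\Phi(N_1)^{-\gamma}$ and $V=\bar\Phi(N_2)$, where $\bar\Phi$ is the standard normal survival function and $(N_1,N_2)$ is standard bivariate normal with correlation $\varrho$. Write $X=g(N_1)e^{\gamma N_1^2/2}$. By Mills' ratio, $g(z)\le C(1+|z|)^\gamma$, and $g(z)=(\sqrt{2\pi}\,z)^\gamma\{1+O(z^{-2})\}$ as $z\to\infty$.

Multiplying the $\mathcal N(\varrho y,1-\varrho^2)$ density by $e^{\gamma z^2/2}$ gives a constant times $e^{\lambda y^2/2}$ times a normal density. That density has fixed variance and mean $\varrho y/\{1-\gamma(1-\varrho^2)\}$. Hence
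$$E(X\mid N_2=y)=c'y^\gamma e^{\lambda y^2/2}\{1+O(1/y)\},\qquad y\to\infty.$$
Since $\lambda<\gamma<1$, integration gives the same expansion for $E(X\mid N_2>y)$, with another constant. Finally, $x=-\log\bar\Phi(y)$ satisfies $y^2/2=x-\frac12\log(4\pi x)+O(x^{-1}\log x)$. Substitution gives the expansion in (ii), with $c_1=(\gamma-\lambda)/2$ and remainder $O(x^{-1/2})$. The moment condition holds for small $\epsilon$ because $\gamma<1$. $\square$

## References

Acharya, V. V., Pedersen, L. H., Philippon, T. and Richardson, M. (2017). Measuring systemic risk. *Rev. Financ. Stud.* **30**.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9**.

Cai, J.-J., Einmahl, J. H. J., de Haan, L. and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *J. R. Statist. Soc. B* **77**.

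Cai, J.-J. and Musta, E. (2020). Estimation of the marginal expected shortfall under asymptotic independence. *Scand. J. Statist.* **47**. arXiv:1709.04285.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25**.

Daouia, A., Girard, S. and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *J. R. Statist. Soc. B* **80**.

Das, B. and Fasen-Hartmann, V. (2018). Risk contagion under regular variation and asymptotic tail independence. *J. Multivariate Anal.* **165**.

Davison, A. C., Padoan, S. A. and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series. *J. Bus. Econ. Statist.* **41**.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli* **10**.

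Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* **64**.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**.

Heffernan, J. E. and Resnick, S. I. (2007). Limit laws for random vectors with an extreme component. *Ann. Appl. Probab.* **17**.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values. *J. R. Statist. Soc. B* **66**.

Kulik, R. and Soulier, P. (2015). Heavy tailed time series with extremal independence. *Extremes* **18**. arXiv:1307.1501.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* **83**.

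Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55**.

Padoan, S. A., Rizzelli, S. and Schiavone, M. (2023). Marginal expected shortfall inference under multivariate regular variation. arXiv:2304.07578.

Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73**.

Zhong, Q. (2026). Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031.
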